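# Time-Uniform Analysis for the Double Ensemble Kalman Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

The ensemble Kalman filter (EnKF) underestimates its own error, because one ensemble both chooses the gain and measures the effect of that gain. The double EnKF of Houtekamer and Mitchell (1998) counters this *inbreeding* by updating each of two ensembles with the gain of the other. However, the ensembles become dependent as the filter is cycled. To our knowledge, it has remained open whether inbreeding then builds up again, and even whether the filter is stable. We answer both questions for linear Gaussian models, for the double EnKF and its $k$-fold extension. The signal may be unstable, partially observed and time-varying. With $N$ members per ensemble and $N$ large enough, the filter stays within $O(N^{-1/2})$ of the Kalman filter at all times, and it reaches this accuracy exponentially fast from any initialization. Its inbreeding is $O(N^{-2})$ uniformly in time, and this order is attained. The proof carries the two-estimator argument for double Q-learning over to Riccati recursions.

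## 1 Introduction

The ensemble Kalman filter (Evensen, 1994; Burgers et al., 1998) is a standard tool for state estimation in weather and ocean forecasting. It replaces the covariance in the Kalman filter by the sample covariance of $N$ simulated states. Its large-ensemble limit is known (Le Gland et al., 2011; Mandel et al., 2011), and time-uniform estimates are now available (Del Moral and Horton, 2023; Del Moral et al., 2026).

A well-known defect of the EnKF is *inbreeding*. The gain minimizes the variance of the ensemble from which it was computed, so the spread of that ensemble understates the true error by a term of order $1/N$. Houtekamer and Mitchell (1998) therefore proposed the double EnKF, in which two ensembles exchange their gains. Versions with $k$ ensembles (Mitchell and Houtekamer, 2009) have been used in operational forecasting in Canada (Houtekamer and Zhang, 2016).

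The remedy was questioned at once. Van Leeuwen (1999) argued that a pair of ensembles is not free of inbreeding either; see also the reply of Houtekamer and Mitchell (1999). Indeed, after one cycle each ensemble depends on the other, so the independence that motivates the method is lost. Exchanging gains also removes the variance-minimizing property that keeps the ordinary EnKF stable. As we show in Section 2.2, a single cycle can square the size of the covariances. *This paper determines whether the double EnKF is stable over unbounded time, and how much inbreeding it accumulates.*

### 1.1 Our contributions

We consider $k\ge2$ ensembles of $N$ members each, without inflation. The model is linear and Gaussian with nondegenerate noise, and its exact Kalman covariance is assumed to be bounded.

- We prove that every ensemble mean and covariance is within $O(N^{-1/2})$ of its Kalman counterpart in $L^r$, uniformly in time. An arbitrary initialization adds only an exponentially decaying term (Theorem 1).
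- We prove that the inbreeding is $O(N^{-2})$ uniformly in time, and we give a model in which it is asymptotic to $1/(32N^2)$. We also find the $1/N$ terms of the spread and of the error of the pooled mean, with time-uniform remainders (Theorem 2).

Thus the objection is correct in that inbreeding survives. But it is reduced by a full order in $N$, however long the filter runs.

The method comes from the analysis of double Q-learning by Xiong et al. (2020). They first show that the *difference* of two cross-updated estimators contracts, and then treat each estimator as a perturbation of the single-estimator algorithm. For us the gain plays the role of the greedy action, and the Riccati map that of the Bellman operator. The new difficulty is that there is no discount factor: the contraction of the difference degenerates when the covariances are large. We overcome this by showing that whenever exchanging gains inflates the covariances, it removes a definite amount of disagreement.

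### 1.2 Related work

For the single-ensemble EnKF, Del Moral and Horton (2023) prove time-uniform estimates in dimension one. Del Moral et al. (2026) treat the multivariate case, and their estimate for the means (Theorem 6.7) assumes a contraction condition on the signal. We use the noncentral Wishart description of the sample covariance from these works. Cheng et al. (2026) study deterministic square-root filters with localization, and Bishop and Del Moral (2023) survey the continuous-time theory. These results concern filters in which an ensemble supplies its own gain.

The closest works on the double EnKF are van Leeuwen (1999) and Sacher and Bartello (2008), which expand the effect of sampling error on an analysis step. We know of no earlier bound on its error or its inbreeding that is uniform in the number of cycles.

Double Q-learning, and the inequality that makes the difference of its two tables contract, are due to van Hasselt (2010). Xiong et al. (2020) turned this into the quantitative two-stage argument that we follow. In the double EnKF each estimator evaluates the choice made by the other, as in the variant of Na and Lee (2024). Comparing Riccati iterates through generalized eigenvalues is classical (Bougerol, 1993).

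## 2 Preliminaries on the EnKF and the Double EnKF

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|X\|_r=(\mathbb E\|X\|^r)^{1/r}$, and $X[z]=z^\top Xz$. The symbol $\preceq$ denotes the positive semidefinite order.

### 2.1 The Kalman filter and the EnKF

The signal $x_t\in\mathbb R^d$ and the observations $y_t\in\mathbb R^p$ satisfy
$$x_{t+1}=M_tx_t+w_t,\qquad y_t=H_tx_t+v_t,$$
where $x_0\sim\mathcal N(m_0,P_0)$, $w_t\sim\mathcal N(0,Q_t)$ and $v_t\sim\mathcal N(0,R_t)$ are independent. For a gain $L$ and a covariance $C$, put
$$\Phi_t(L,C)=(M_t-LH_t)C(M_t-LH_t)^\top+LR_tL^\top+Q_t.$$
This map is affine and monotone in $C$, and convex in $L$. Define
$$S_t(C)=H_tCH_t^\top+R_t,\qquad L_t(C)=M_tCH_t^\top S_t(C)^{-1},\qquad \mathcal R_t(C)=\Phi_t(L_t(C),C).$$
Completing the square shows that $L_t(C)$ is the minimizing gain:
$$\Phi_t(L,C)=\mathcal R_t(C)+(L-L_t(C))S_t(C)(L-L_t(C))^\top.\tag{1}$$

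The law of $x_t$ given $y_0,\dots,y_{t-1}$ is $\mathcal N(m_t,P_t)$, where
$$m_{t+1}=M_tm_t+L_t(y_t-H_tm_t),\qquad P_{t+1}=\mathcal R_t(P_t).$$
Here $L_t=L_t(P_t)$. We also write $S_t=S_t(P_t)$ and $F_t=M_t-L_tH_t$.

**Assumption 1.** There is $\Lambda\ge2$ that bounds $\|M_t\|$, $\|H_t\|$, $\|R_t\|$, $\|R_t^{-1}\|$, $\|Q_t^{-1}\|$, $\|P_0^{-1}\|$ and $\|P_t\|$ for all $t$.

The bound on $P_t$ is necessary for any filter to have bounded mean-square error. For constant coefficients with $Q,R,P_0\succ0$, Assumption 1 is equivalent to detectability of $(M,H)$. With $\gamma=1-\Lambda^{-2}$, it gives
$$Q_t\succeq(1-\gamma)P_{t+1},\qquad F_tP_tF_t^\top\preceq\gamma P_{t+1},\qquad \|F_{t-1}\cdots F_s\|\le\Lambda\gamma^{(t-s)/2}.\tag{2}$$

The ordinary EnKF uses the gain $L_t(C_t)$, where $C_t$ is the sample covariance of its ensemble. By (1), the conditional mean of $C_{t+1}$ is then
$$\mathcal R_t(C_t)\preceq\Phi_t(L_t,C_t).\tag{3}$$
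This inequality keeps $\mathbb EC_t$ below $P_t$. It is the source of both stability and inbreeding.

### 2.2 The double EnKF

For a tuple $(C^1,\dots,C^k)$, write $\bar C=\frac1k\sum_jC^j$ and $C^{-i}=\frac1{k-1}\sum_{j\ne i}C^j$.

> **Algorithm 1: $k$-fold EnKF** (the double EnKF when $k=2$)
>
> **Input:** members $x_0^{i,l}$, for $1\le i\le k$ and $1\le l\le N$.
>
> For $t=0,1,\dots$:
> 1. Compute the mean $m_t^i$ and the sample covariance $C_t^i$ of each ensemble, with divisor $n=N-1$.
> 2. Set $L_t^i=L_t(C_t^{-i})$ and $F_t^i=M_t-L_t^iH_t$.
> 3. Draw independent $v_t^{i,l}\sim\mathcal N(0,R_t)$ and $w_t^{i,l}\sim\mathcal N(0,Q_t)$.
> 4. Set $x_{t+1}^{i,l}=M_tx_t^{i,l}+L_t^i(y_t+v_t^{i,l}-H_tx_t^{i,l})+w_t^{i,l}$.

Step 4 combines the analysis and forecast steps. For $k=2$ this is the scheme of Houtekamer and Mitchell (1998) without localization. For $k\ge3$ we center each ensemble at its own mean. We do not treat the variant that centers the other $k-1$ ensembles at their common mean.

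We allow two initializations. Under the *prior initialization*, the members are independent draws from $\mathcal N(m_0,P_0)$, independent of everything else. Under a *deterministic initialization*, they are arbitrary fixed vectors.

Let $\mathcal F_t$ be generated by the whole signal and observation sequences and by the ensembles up to time $t$. Put
$$A_t^i=\Phi_t(L_t^i,C_t^i),$$
and let $\kappa_t$ be the least $\kappa\ge1$ such that $\kappa^{-1}A_t^i\preceq C_{t+1}^i\preceq\kappa A_t^i$ for all $i$. The next lemma, proved in Appendix A, says that the relative sampling error is small in every state of the filter.

**Lemma 1.** *Given $\mathcal F_t$, the matrices $C^1_{t+1},\dots,C^k_{t+1}$ are independent with means $A_t^1,\dots,A_t^k$. For each $r\ge1$ there are $N_0$ and $c$, depending only on $(d,k,r)$, such that $\mathbb E[(\kappa_t-1)^r\mid\mathcal F_t]\le cN^{-r/2}$ for $N\ge N_0$.*

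There is no analogue of (3). For example, take $M=I/2$, $H=(1,0)$, $R=1$ and
$$C^1=\begin{pmatrix}s^2&0\\0&1\end{pmatrix},\qquad C^2=\begin{pmatrix}1&s\\s&s^2+1\end{pmatrix}.$$
Both covariances have size about $s^2$. But $L^1=(1/4,s/4)^\top$, so $A^1_{22}\ge s^4/16$, even though the signal is stable.

## 3 Main results

We state the results on accuracy and on inbreeding, and then outline the proof of the first. Full proofs are in the Supplementary Materials.

### 3.1 Accuracy of the double EnKF

Two properties drive the analysis. The first says that growth of the kind just seen cannot be sustained.

**Proposition 1 (informal).** *For large $N$, the ensemble covariances and their ratios have moments that are bounded uniformly in time.*

The second says that the ensembles agree with each other. It does not yet identify their common value.

**Proposition 2 (informal).** *For all $i$ we have $C_t^i\preceq(1+u_t)C_t^{-i}$, where $u_t$ is of order $N^{-1/2}$ up to an exponentially decaying term.*

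Given this agreement, each covariance follows a perturbed Riccati recursion, which leads to our first theorem.

**Theorem 1.** *Let Assumption 1 hold, and fix $k\ge2$ and $r\ge1$. There are $N_0$, $c$ and $\varrho\in(0,1)$, depending only on $(\Lambda,d,p,k,r)$, such that for all $N\ge N_0$, all $i$ and all $t\ge0$,*
$$\|C_t^i-P_t\|_r+\|m_t^i-m_t\|_r\le\frac{c}{\sqrt N}+c'\varrho^t.$$
*Under the prior initialization, $c'=0$. Under a deterministic initialization, $c'$ also depends on the values $m_0^j-m_0$ and $C_0^j$, but not on $N$ or $t$.*

Accuracy $\epsilon$ therefore needs $O(\epsilon^{-2})$ members and a burn-in of $O(\log(1/\epsilon))$ cycles. The threshold $N_0$ depends on neither the horizon nor the initialization.

### 3.2 Inbreeding of the double EnKF

If the true state were exchangeable with the members of ensemble $i$, the mean-square error matrix of $m_t^i$ would be $(1+1/N)\mathbb EC_t^i$. We therefore define the inbreeding as
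$$\mathcal I_t^i=\frac{N}{N+1}\,\mathbb E\big[(m_t^i-x_t)(m_t^i-x_t)^\top\big]-\mathbb EC_t^i.$$
Put $\Pi_t=H_t^\top S_t^{-1}H_t$, and define $\Xi_t\succeq0$ by
$$\Xi_0=0,\qquad \Xi_{t+1}=F_t\Xi_tF_t^\top+\Omega_t,\qquad \Omega_t=F_t\big(P_t\Pi_tP_t+\operatorname{tr}(\Pi_tP_t)P_t\big)F_t^\top.$$

**Theorem 2.** *Let Assumption 1 hold and use the prior initialization. There are $N_0$ and $c$, depending only on $(\Lambda,d,p,k)$, such that (a) and (b) hold for all $N\ge N_0$, all $i$ and all $t\ge0$.*

*(a) The inbreeding satisfies $\|\mathcal I_t^i\|\le cN^{-2}$.*

*(b) With $\bar m_t=\frac1k\sum_im_t^i$,*
$$\Big\|\mathbb EC_t^i-P_t-\frac{\Xi_t}{(k-1)N}\Big\|\le\frac c{N^2},\qquad \Big\|\mathbb E\big[(\bar m_t-x_t)(\bar m_t-x_t)^\top\big]-P_t-\frac{P_t+\Xi_t}{kN}\Big\|\le\frac c{N^{3/2}}.$$

*(c) The order in (a) is sharp. For $k=2$ and the scalar model $M=H=R=P_0=1$, $Q=1/2$,*
$$\mathcal I_2^i=\frac1{32N^2}+O(N^{-5/2}).$$

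In the model of (c), the ordinary EnKF has inbreeding $1/(2N)+O(N^{-3/2})$ after one cycle.

Part (b) describes the role of $k$. To first order, the error of the pooled mean depends only on the total size $kN$. The spread $(1+\frac1{kN})\mathbb E\bar C_t$ overstates that error by $\Xi_t/(k(k-1)N)$. The filter is thus conservative about its pooled mean, and it becomes less so as a fixed number of members is split into more ensembles.

### 3.3 Proof sketch of Theorem 1

**Part I: Bounding the covariances (Proposition 1).** We measure the size of $\bar C$ by a quantity $U$, and the disagreement between ensembles by a quantity $V$.

*Step 1 (Lemmas 2 and 3).* A matrix form of the double Q-learning inequality shows that $V$ does not increase in the absence of sampling error.

*Step 2 (Lemma 4).* If exchanging gains causes a fraction $\eta$ of the new variance in some direction, then $V$ falls by a factor of at least $1+\eta^2/(9k)$.

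*Step 3 (Lemma 5).* Although the norm can be squared in one cycle, the volume $U$ grows by at most a constant factor.

*Step 4 (Lemma 6).* Hence $UV^q$ is a Lyapunov function for large $q$. This property survives the sampling error.

**Part II: Bounding the disagreement (Proposition 2).** After weighting by a small power of the Lyapunov function, $u_t$ contracts at a fixed rate.

**Part III: Bounding the error.** A sandwich bound shows that the covariance error contracts at rate $\gamma$, up to terms controlled by $u_t$ and $\kappa_t-1$. The weighted contraction of Part II then handles the means.

## 4 Conclusion

For linear Gaussian models, the double and $k$-fold EnKF track the Kalman filter uniformly in time, and their worst-case inbreeding is $O(N^{-2})$, an order that the double EnKF attains. Our constants, including $N_0$, depend on the dimension. We do not cover nonlinear models, localization, or ensembles smaller than the state dimension.

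## Broader Impact

Forecasters use ensemble spread as a measure of uncertainty. Our results support cross-validation as a way to keep that measure reliable, but only in the idealized setting described above.

# Supplementary Materials

## A Proof of Lemma 1

Condition on $\mathcal F_t$ and fix $i$. Put
$$W=F_t^iC_t^iF_t^{i\top},\qquad G=L_t^iR_tL_t^{i\top}+Q_t,$$
so that $A_t^i=W+G$. Multiply the $d\times N$ matrix of members by an $N\times n$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)^\top$. This gives
$$nC_{t+1}^i=(a+g)(a+g)^\top,\tag{4}$$
where $a$ is a fixed $d\times n$ matrix with $aa^\top=nW$, and the columns of $g$ are independent $\mathcal N(0,G)$. Different ensembles use independent noise, so the first claim follows.

Change coordinates so that $W+G=I$, and write $C$ for $C^i_{t+1}$. Then
$$C-I=(ag^\top+ga^\top)/n+(gg^\top/n-G).$$
The entries of $ag^\top/n$ are centered Gaussians with variance at most $1/n$. The entries of the last term are averages of $n$ independent centered variables, whose moments are bounded uniformly over $G\preceq I$. By the Marcinkiewicz–Zygmund inequality, $\|C-I\|_r\le cn^{-1/2}$.

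To control $C^{-1}$, fix a unit vector $\xi$ and put $\sigma^2=G[\xi]$. For $s>0$,
$$\mathbb E\exp\Big(-\frac{snC[\xi]}2\Big)=(1+s\sigma^2)^{-n/2}\exp\Big(-\frac{ns(1-\sigma^2)}{2(1+s\sigma^2)}\Big)\le(1+s)^{-n/2},$$
where we used $\exp(-x)\le1/(1+x)$. Markov's inequality with $s=1/\epsilon$ gives $\mathbb P(C[\xi]\le\epsilon)\le(\mathrm e\epsilon)^{n/2}$. Hence $\mathbb E\,C[\xi]^{-j}\le2\mathrm e^j$ whenever $n\ge4j$.

By the volume formula for an ellipsoid, $(\det C)^{-1/2}$ is the average of $C[\xi]^{-d/2}$ over the unit sphere. Jensen's inequality therefore bounds $\mathbb E(\det C)^{-r}$ by $2\mathrm e^{rd}$ when $n\ge4rd$. Since $\|C^{-1}\|\le\|C\|^{d-1}/\det C$, each fixed moment of $\|C^{-1}\|$ is bounded for large $n$.

Finally, $\kappa_t-1$ is at most the sum over $i$ of $\|C-I\|\max\{1,\|C^{-1}\|\}$. The Cauchy–Schwarz inequality completes the proof. ∎

## B Proof of Theorem 1

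Let $t_0=0$ under the prior initialization, and $t_0=1$ under a deterministic one. In the latter case, time $0$ is covered by enlarging $c'$.

Call a random sequence $(X_t)_{t\ge t_0}$ **bounded** if $\|X_t\|_r\le c+c'\varrho^t$, and **small** if $\|X_t\|_r\le cN^{-1/2}+c'\varrho^t$. These estimates are required for every $r\ge1$ and all $N\ge N_0$, with constants of the kind allowed in Theorem 1. We use two facts.

- Both classes are closed under sums and, by Hölder's inequality, under multiplication by a bounded sequence.
- Suppose that for each $r$ and all large $N$ we have $\|X_{t+1}\|_r\le\varrho\|X_t\|_r+\|Y_t\|_r$ with $\varrho<1$. If $Y$ is small (or bounded) and $X_{t_0}$ satisfies the same estimate, then $X$ is small (or bounded).

The estimates at time $t_0$ hold in all our uses of the second fact. Under the prior initialization, Appendix A with $W=0$ and $G=P_0$ compares $C_0^i$ with $P_0$, and $m_0^i-m_0\sim\mathcal N(0,P_0/N)$. Under a deterministic initialization, $A_0^i\succeq Q_0$ is deterministic. The moments of $C_1^i$, $(C_1^i)^{-1}$ and $m_1^i-m_1$ are then bounded in terms of the initial data.

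### B.1 Part I: Bounding the covariances

For $X\succeq0$ and $Y\succ0$, let $\lambda_1(X,Y)\ge\lambda_2(X,Y)\ge\cdots$ be the eigenvalues of $Y^{-1}X$, and put
$$\Psi(X,Y)=\prod_j\max\{\lambda_j(X,Y),1\}.$$
For a tuple $C=(C^1,\dots,C^k)$ of positive definite matrices, define
$$U_t(C)=\Psi(\bar C,P_t),\qquad V(C)=\prod_i\Psi(C^i,C^{-i}),\qquad Z_t(C)=U_t(C)V(C)^q.$$
The exponent $q\ge1$ is fixed in Lemma 6. All three quantities are at least $1$.

**Proposition 1.** *The sequence $Z_t:=Z_t(C_t)$ is bounded.*

Lemmas 3–6 are deterministic. In them we fix $t$ and a positive definite tuple $C$, drop the index $t$ where possible, and put $L^i=L(C^{-i})$ and $A^i=\Phi(L^i,C^i)$.

#### B.1.1 Step 1: Comparing an ensemble with the others

**Lemma 2.**

*(a) Each $\lambda_j(X,Y)$ is nondecreasing in $X$ and nonincreasing in $Y$. Also, $\Psi(sX,Y/s')\le(ss')^d\Psi(X,Y)$ for $s,s'\ge1$.*

*(b) Let $X'=FXF^\top+G$ and $Y'=FYF^\top+G$, where $F$ may be rectangular and $G\succ0$. Suppose that $G\succeq\theta Y'$ with $\theta\in[0,1]$. Then*
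$$\lambda_j(X',Y')\le1+(1-\theta)(\lambda_j(X,Y)-1)_+,$$
*where $\lambda_j(X,Y)=0$ for $j>d$. In particular, $\Psi(X',Y')\le\Psi(X,Y)$.*

*(c) For each subspace $\mathcal U$, the restricted quadratic forms satisfy $\det(X|_{\mathcal U})/\det(Y|_{\mathcal U})\le\Psi(X,Y)$. Equality holds for the span of the eigenvectors of $Y^{-1}X$ with eigenvalue above $1$.*

*Proof.* Part (a) follows from the Courant–Fischer formula, and (c) from Cauchy interlacing.

For (b), put $\mu=(\lambda_j(X,Y)-1)_+$. We have $X-Y\preceq\mu Y$ on a subspace of codimension at most $j-1$. Its preimage under $F^\top$ also has codimension at most $j-1$. For $z$ in the preimage,
$$(X'-Y')[z]\le\mu Y[F^\top z]\le\mu(1-\theta)Y'[z].$$
The Courant–Fischer formula gives the claim. ∎

Let $L^\circ=L(\bar C)$ be the gain of the pooled covariance. Define the cross-validation loss of ensemble $i$ by
$$E^i=\Phi(L^i,C^i)-\Phi(L^\circ,C^i).$$
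Then $\bar A=\mathcal R(\bar C)+\bar E$.

**Lemma 3.** *Put $B^i=L^i-L^\circ$ and $\tilde L^i=2L^i-L^\circ$. Then*
$$E^i=B^i\big(kS(\bar C)+(k-1)S(C^{-i})\big)B^{i\top}\succeq0,\tag{5}$$
$$A^{-i}\succeq\Phi(L^i,C^{-i}),\tag{6}$$
$$\Psi(A^i+E^i,\;A^{-i}-E^{-i})\le\Psi(C^i,C^{-i}).\tag{7}$$

*Proof.* Since $\Phi$ is affine in the covariance,
$$k\big(\Phi(L^i,\bar C)-\Phi(L^\circ,\bar C)\big)=E^i+(k-1)\big(\Phi(L^i,C^{-i})-\Phi(L^\circ,C^{-i})\big).$$
Applying (1) to both differences gives (5). Next, $A^{-i}-E^{-i}=\Phi(L^\circ,C^{-i})$, so (1) and (5) give (6).

The gains $L^\circ$ and $\tilde L^i$ are reflections of each other in $L^i$. By (1) and by convexity in the gain, respectively,
$$A^{-i}-E^{-i}=\Phi(\tilde L^i,C^{-i}),\qquad A^i+E^i=2\Phi(L^i,C^i)-\Phi(L^\circ,C^i)\preceq\Phi(\tilde L^i,C^i).$$
The same gain now appears in both expressions, so Lemma 2(a,b) gives (7). ∎

Inequality (6) says that $A^i-A^{-i}\preceq F^i(C^i-C^{-i})F^{i\top}$. The noise covariances cancel, as the rewards do in Lemma 2 of Xiong et al. (2020). Inequality (7) strengthens this comparison by keeping track of the losses.

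#### B.1.2 Step 2: Showing that losses reduce the disagreement

**Lemma 4.** *Let $\eta=\lambda_1(\bar E,\bar A)\in[0,1)$. Then*
$$\bar A\preceq\frac{\mathcal R(\bar C)}{1-\eta},\qquad V(A)\le\frac{V(C)}{1+\eta^2/(9k)}.$$

*Proof.* The first bound follows from $\bar A=\mathcal R(\bar C)+\bar E$. For the second, put
$$\psi_i(s)=\Psi(A^i+sE^i,\;A^{-i}-sE^{-i}),\qquad s\in[0,1].$$
Each $\psi_i$ is nondecreasing, and $\psi_i(1)\le\Psi(C^i,C^{-i})$ by (7). It suffices to find one $i$ with $\psi_i(1)\ge(1+\eta^2/(9k))\psi_i(1/2)$. We may assume $\eta>0$.

Choose $\xi$ with $\bar E\xi=\eta\bar A\xi$ and $\bar A[\xi]=1$. Choose $i$ that maximizes $A^i[\xi]$, and set
$$X=A^i+\tfrac12E^i,\qquad Y=A^{-i}-\tfrac12E^{-i},\qquad T=\frac{X+(k-1)Y}k=\bar A+\frac{E^i-(k-1)E^{-i}}{2k}.$$
Then $(X-Y)[\xi]\ge\frac12(E^i+E^{-i})[\xi]\ge\eta/2$.

Let $\mathcal U$ be the span of the eigenvectors of $Y^{-1}X$ with eigenvalue above $1$. Write $\xi=z+z'$, where $z\in\mathcal U$ and $z'$ lies in the span of the other eigenvectors. The two parts are orthogonal for both $X$ and $Y$, and $(X-Y)[z']\le0$. Therefore
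$$kT[z]\ge(X-Y)[z]\ge\eta/2,\qquad T[z]=z^\top T\xi.$$
The Cauchy–Schwarz inequality gives
$$z^\top\bar A\xi=\frac{z^\top\bar E\xi}{\eta}\le\sqrt{\bar E[z]/\eta},\qquad \frac{|z^\top E^i\xi|+(k-1)|z^\top E^{-i}\xi|}k\le\sqrt{\eta\bar E[z]}.$$
Hence $T[z]\le\frac32\sqrt{\bar E[z]/\eta}$, and so
$$\frac{\bar E[z]}{T[z]}\ge\frac49\eta\,T[z]\ge\frac{2\eta^2}{9k}.$$

If $G'\succeq G\succ0$, then $\det G'/\det G\ge G'[z]/G[z]$. Use this fact on $\mathcal U$, together with Lemma 2(c), $X\preceq kT$ and $(k-1)Y\preceq kT$. We obtain
$$\frac{\psi_i(1)}{\psi_i(1/2)}\ge\Big(1+\frac{E^i[z]}{2X[z]}\Big)\Big(1+\frac{E^{-i}[z]}{2Y[z]}\Big)\ge1+\frac{\bar E[z]}{2T[z]}\ge1+\frac{\eta^2}{9k}.\qquad∎$$

#### B.1.3 Step 3: Bounding the growth of the volume

**Lemma 5.** *We have $U_{t+1}(A)\le c_0U_t(C)$, where $c_0=6^{kp}(1+\Lambda^4)^p(1-\gamma)^{-d}$.*

*Proof.* Write $\mathcal R=\mathcal R(\bar C)$, $\bar S=S(\bar C)$ and $S^{-i}=S(C^{-i})$. Since $(k-1)S^{-i}\preceq k\bar S$, equation (5) gives $E^i/k\preceq2B^i\bar SB^{i\top}$. By (1),
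$$B^iS^{-i}B^{i\top}\preceq\Phi(L^\circ,C^{-i})\preceq\tfrac k{k-1}\mathcal R\preceq2\mathcal R.$$
Equivalently, $B^{i\top}\mathcal R^{-1}B^i\preceq2(S^{-i})^{-1}$.

For positive semidefinite $X_i$ we have $\det(I+\sum_iX_i)\le\prod_i\det(I+X_i)$. Together with Sylvester's determinant identity, this gives
$$\frac{\det\bar A}{\det\mathcal R}\le\prod_i\det\big(I+2\bar SB^{i\top}\mathcal R^{-1}B^i\big)\le\prod_i\frac{\det(S^{-i}+4\bar S)}{\det S^{-i}}\le6^{kp}\prod_i\frac{\det\bar S}{\det S^{-i}}.$$

We bound the last product by the usual submodularity argument for $\log\det$. Put $Y_j=HC^jH^\top/k$. Then $S^{-i}\succeq\bar S-Y_i\succeq R+\sum_{j<i}Y_j$. The ratio $\det(G+Y_i)/\det G$ is nonincreasing in $G\succ0$, so
$$\prod_i\frac{\det\bar S}{\det S^{-i}}\le\prod_i\frac{\det(R+\sum_{j\le i}Y_j)}{\det(R+\sum_{j<i}Y_j)}=\frac{\det\bar S}{\det R}.$$

Now define
$$J(X)=\binom MHX\binom MH^{\!\top}+\begin{pmatrix}Q&0\\0&R\end{pmatrix}.$$
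The Schur complement formula gives $\det J(X)=\det\mathcal R(X)\det S(X)$. Lemma 2(b,c) gives $\det J(\bar C)\le U_t(C)\det J(P_t)$. Combining these bounds,
$$\frac{\det\bar A}{\det P_{t+1}}\le6^{kp}\,\frac{\det S_t}{\det R}\,U_t(C)\le6^{kp}(1+\Lambda^4)^pU_t(C).$$
Finally, $\bar A\succeq Q\succeq(1-\gamma)P_{t+1}$, so $U_{t+1}(A)\le(1-\gamma)^{-d}\det\bar A/\det P_{t+1}$. ∎

#### B.1.4 Step 4: Constructing a Lyapunov function

**Lemma 6.** *There are $q\ge1$, $\rho\in(0,1)$ and $z_*\ge1$, depending only on $(\Lambda,d,p,k)$, such that*
$$Z_{t+1}(A)\le\max\{\rho Z_t(C),z_*\}.$$

*Proof.* Choose $\eta_0\in(0,1/2]$ so that $\rho:=(1-\eta_0)^{-d}(1+\gamma)/2<1$. Then choose $q\ge1$ so that $c_0(1+\eta_0^2/(9k))^{-q}\le\rho$.

If $\eta>\eta_0$, Lemmas 4 and 5 give $Z_{t+1}(A)\le\rho Z_t(C)$.

Suppose that $\eta\le\eta_0$. Then $\bar A\preceq(1-\eta_0)^{-1}\Phi(L_t,\bar C)$, while $P_{t+1}=\Phi(L_t,P_t)$. Write $\lambda_j=\lambda_j(\bar C,P_t)$. Lemma 2(b) with $\theta=1-\gamma$ yields
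$$\lambda_j(\bar A,P_{t+1})\le(1-\eta_0)^{-1}\big(1+\gamma(\lambda_j-1)_+\big).$$

- If $\lambda_1\ge2$, then $1+\gamma(\lambda_1-1)\le\frac{1+\gamma}2\lambda_1$. Hence $U_{t+1}(A)\le\rho U_t(C)$. Also $V(A)\le V(C)$ by Lemma 4.
- If $\lambda_1<2$, then $\bar A\preceq4P_{t+1}$. Hence $A^i\preceq4k(1-\gamma)^{-1}Q\preceq4k(1-\gamma)^{-1}A^{-i}$, and $Z_{t+1}(A)\le z_*:=4^d(4k/(1-\gamma))^{kdq}$. ∎

**Proof of Proposition 1.** Put $\nu=d(1+2kq)$. By Lemmas 2(a) and 6,
$$Z_{t+1}\le\kappa_t^\nu Z_{t+1}(A_t)\le\kappa_t^\nu(\rho Z_t+z_*).\tag{8}$$
For large $N$, Lemma 1 gives $\mathbb E[\kappa_t^{\nu r}\mid\mathcal F_t]^{1/r}\le\rho^{-1/2}$. Thus $\|Z_{t+1}\|_r\le\rho^{1/2}\|Z_t\|_r+\rho^{-1/2}z_*$. ∎

### B.2 Part II: Bounding the disagreement

Put $u_t=\max_i\lambda_1(C_t^i,C_t^{-i})-1$. This is nonnegative, since in any fixed direction some ensemble has the largest variance.

**Proposition 2.** *The sequence $u_t$ is small.*

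#### B.2.1 Step 1: Constructing a weighted contraction

Let $\theta_t\in(0,1]$ be the largest number such that $Q_t\succeq\theta_tA_t^{-i}$ for all $i$. Put $\chi_t=\kappa_t^2(1-\theta_t)$. This random factor replaces the discount factor.

**Lemma 7.** *Let $\beta\in\{1/2,1\}$, and let $X_t\ge0$ be $\mathcal F_t$-measurable with $X_{t+1}\le\chi_t^\beta X_t+Y_t$. If $Y$ is small and $X_{t_0}$ satisfies the same estimate, then $X$ is small.*

*Proof.* If $Z_{t+1}(A_t)\le z_*$, then $A_t^{-i}\preceq2\bar A_t\preceq2z_*P_{t+1}$. In that case $\theta_t\ge\theta_*:=(1-\gamma)/(2z_*)$. Choose $\alpha\in(0,1]$ so that
$$\rho_1:=\max\{\rho^\alpha,(1-\theta_*)z_*^\alpha\}<1.$$
Since $Z_t\ge1$, both alternatives in Lemma 6 give $(1-\theta_t)Z_{t+1}(A_t)^\alpha\le\rho_1Z_t^\alpha$. By (8), the sequence $\tilde X_t=Z_t^{\alpha\beta}X_t$ therefore satisfies
$$\tilde X_{t+1}\le(\rho_1\kappa_t^{2+\nu})^\beta\tilde X_t+Z_{t+1}|Y_t|.$$
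For large $N$, Lemma 1 bounds the $L^r$ norm of the first term by $\rho_1^{\beta/2}\|\tilde X_t\|_r$. The second term is small by Proposition 1. Hence $\tilde X$ is small, and $X\le\tilde X$. ∎

#### B.2.2 Step 2: Characterizing the dynamics of $u_t$

**Proof of Proposition 2.** By (6), we have $Q_t\succeq\theta_tA_t^{-i}\succeq\theta_t\Phi_t(L_t^i,C_t^{-i})$. Lemma 2(a,b) gives
$$\lambda_1(A_t^i,A_t^{-i})\le\lambda_1\big(\Phi_t(L_t^i,C_t^i),\Phi_t(L_t^i,C_t^{-i})\big)\le1+(1-\theta_t)u_t.$$
Sampling multiplies this bound by at most $\kappa_t^2$. Thus $u_{t+1}\le\chi_tu_t+(\kappa_t^2-1)$, and Lemmas 1 and 7 apply. ∎

### B.3 Part III: Bounding the error

#### B.3.1 Step 1: Constructing sandwich bounds on the covariances

Put $e_t=\max_i\|P_t^{-1/2}(C_t^i-P_t)P_t^{-1/2}\|$. Since $0\preceq C_t^i\preceq kZ_tP_t$, this sequence is bounded.

For the upper bound, the definition of $u_t$, then (1), then (2) give
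$$A_t^i\preceq(1+u_t)\Phi_t(L_t^i,C_t^{-i})\preceq(1+u_t)\Phi_t(L_t,C_t^{-i})\preceq(1+u_t)(1+\gamma e_t)P_{t+1}.$$
For the lower bound, put $e=\min\{e_t,1\}$, so that $C_t^i\succeq(1-e)P_t$. By (1) and (2),
$$A_t^i\succeq(1-e)\Phi_t(L_t^i,P_t)+eQ_t\succeq(1-\gamma e_t)P_{t+1}.$$
Adding the sampling error, we obtain
$$e_{t+1}\le\gamma e_t+u_t(1+e_t)+(\kappa_t-1)(1+u_t)(1+e_t).$$
The last two terms are small. Hence $e_t$ is small, and so is $C_t^i-P_t$.

#### B.3.2 Step 2: Bounding the means

A direct calculation gives
$$\delta_t^i:=L_t^i-L_t=F_t(C_t^{-i}-P_t)H_t^\top S_t(C_t^{-i})^{-1}.\tag{9}$$
Since $\|S_t(C_t^{-i})^{-1}\|\le\Lambda$, this sequence is small.

Let $\varepsilon_t^i=m_t^i-m_t$, and let $\iota_t=y_t-H_tm_t\sim\mathcal N(0,S_t)$ be the innovation. Write $\hat v_t^i$ and $\hat w_t^i$ for the averages of the perturbations over ensemble $i$. Then
$$\varepsilon_{t+1}^i=F_t^i\varepsilon_t^i+\delta_t^i\iota_t+L_t^i\hat v_t^i+\hat w_t^i,\tag{10}$$
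and the last three terms are small. By (6),
$$F_t^iC_t^{-i}F_t^{i\top}\preceq A_t^{-i}-Q_t\preceq(1-\theta_t)A_t^{-i}\preceq\chi_tC_{t+1}^{-i}.$$
Consequently,
$$\big\|(C_{t+1}^{-i})^{-1/2}F_t^i(C_t^{-i})^{1/2}\big\|\le\chi_t^{1/2}.\tag{11}$$
We also have $\|(C_{t+1}^{-i})^{-1}\|\le\Lambda\kappa_t$ and $\|C_t^{-i}\|\le2\Lambda Z_t$. Lemma 7 with $\beta=1/2$ shows that $\|(C_t^{-i})^{-1/2}\varepsilon_t^i\|$ is small. Hence $\varepsilon_t^i$ is small, which completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

We now use the prior initialization. Every $O(\cdot)$ is uniform in $t$. Only finitely many moments are needed, so one threshold $N_0$ suffices.

### C.1 Part I: Characterizing the inbreeding

Define $\Gamma_0^i=P_0$ and $\Gamma_{t+1}^i=\Phi_t(L_t^i,\Gamma_t^i)$. Put $D_t^i=C_t^i-\Gamma_t^i$ and $\zeta_t^i=C_{t+1}^i-A_t^i$.

**Lemma 8.** *We have $\mathcal I_t^i=-\mathbb ED_t^i$, and $D_t^i$ is small.*

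*Proof.* Let $\mathcal G$ be generated by the deviations of the initial members, and of all perturbations, from their averages within each ensemble. All sample covariances and gains are $\mathcal G$-measurable. By Gaussianity, those averages and the variables $x_0,w_t,v_t$ are jointly independent of $\mathcal G$. Moreover,
$$m_{t+1}^i-x_{t+1}=F_t^i(m_t^i-x_t)+L_t^i(v_t+\hat v_t^i)+\hat w_t^i-w_t.$$
Given $\mathcal G$, the error $m_t^i-x_t$ is therefore centered with covariance $(1+1/N)\Gamma_t^i$. This proves the identity.

Next,
$$D_{t+1}^i=F_t^iD_t^iF_t^{i\top}+\zeta_t^i,\tag{12}$$
and $\|\zeta_t^i\|\le(\kappa_t-1)\kappa_t\|C_{t+1}^i\|$ is small. By (11), Lemma 7 with $\beta=1$ applies to $\|(C_t^{-i})^{-1/2}D_t^i(C_t^{-i})^{-1/2}\|$. ∎

### C.2 Part II: Bounding the dependence between ensembles

Put $\Delta_t^i=C_t^i-P_t$. By (1),
$$\Delta_{t+1}^i=F_t^i\Delta_t^iF_t^{i\top}+\delta_t^iS_t\delta_t^{i\top}+\zeta_t^i,\qquad F_t^i=F_t-\delta_t^iH_t.\tag{13}$$
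Collect all the matrices $\Delta_t^i$ and $D_t^i$ in one vector $z_t$. By Theorem 1 and Lemma 8, $\|z_t\|_r=O(N^{-1/2})$.

#### C.2.1 Step 1: Expanding one cycle

Call a family of functions $f_t(z)$ **regular** if, for each $j\le4$, it differs from its Taylor polynomial of degree $j-1$ at $0$ by at most $c\|z\|^j(1+\|z\|)^c$. This must hold for all $z$ whose covariances $P_t+\Delta^i$ are positive semidefinite, with $c$ and the Taylor coefficients bounded uniformly in $t$. At $z=z_t$, the remainder then has expectation $O(N^{-j/2})$.

Sums and products of regular families are regular. The gain error $\delta_t^i$ is a regular function of $z_t$. To see this, use (9), the bound $\|S_t(C)^{-1}\|\le\Lambda$, and iterate the identity
$$S_t(C)^{-1}=S_t^{-1}-S_t^{-1}H_t(C-P_t)H_t^\top S_t(C)^{-1}.$$
The linear part of $\delta_t^i$ is $F_t\Delta_t^{-i}H_t^\top S_t^{-1}$.

Equations (12) and (13) now read
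$$z_{t+1}=f_t(z_t)+\zeta_t.$$
Here $f_t$ is regular and $f_t(0)=0$. Its linear part $\mathcal L_t$ acts on each block by $X\mapsto F_tXF_t^\top$. The vector $\zeta_t$ contains $\zeta_t^i$ in both blocks with index $i$. By (2), for $j\le3$,
$$\mu_0=O(\epsilon),\quad\mu_{t+1}=\mathcal L_t^{\otimes j}\mu_t+O(\epsilon)\quad\Longrightarrow\quad\mu_t=O(\epsilon).\tag{14}$$

For $x\sim\mathcal N(a,G)$ and symmetric $T$, the $j$th cumulant of $x^\top Tx$ is
$$2^{j-1}(j-1)!\,\big(\operatorname{tr}[(TG)^j]+j\,a^\top(TG)^{j-1}Ta\big)$$
(Mathai and Provost, 1992). Apply this to the columns in (4), with $W$ and $G$ as in Appendix A. We get
$$\mathbb E[(\operatorname{tr}T\zeta_t^i)^2\mid\mathcal F_t]=\frac2n\big(\operatorname{tr}[(TA_t^i)^2]-\operatorname{tr}[(TW)^2]\big),\tag{15}$$
$$\mathbb E[(\operatorname{tr}T\zeta_t^i)^3\mid\mathcal F_t]=\frac8{n^2}\big(\operatorname{tr}[(TG)^3]+3\operatorname{tr}[(TG)^2TW]\big).$$
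The $\zeta_t^i$ are conditionally centered and independent. By polarization, $\mathbb E\zeta_t^{\otimes3}=O(N^{-2})$ and
$$\mathbb E[\zeta_t^{\otimes2}\mid\mathcal F_t]=n^{-1}\Sigma_t(z_t).$$
Here $\Sigma_t$ is regular, and its blocks linking different ensembles vanish. The same moment formulas with $W=0$ and $G=P_0$ apply to $z_0$, since $D_0^i=\Delta_0^i$.

#### C.2.2 Step 2: Bounding the first three moments

**Lemma 9.** *We have $\mathbb Ez_t=O(N^{-1})$ and $\mathbb Ez_t^{\otimes3}=O(N^{-2})$. For $j\ne i$,*
$$\mathbb E[\Delta_t^j\otimes\Delta_t^i]=O(N^{-2}),\qquad\mathbb E[\Delta_t^j\otimes D_t^i]=O(N^{-2}).\tag{16}$$
*Moreover,*
$$F_t\,\mathbb E[\Delta_t^i\Pi_t\Delta_t^i]\,F_t^\top=\Omega_t/N+O(N^{-2}).\tag{17}$$

*Proof.* First, $\mathbb Ez_0=0$ and $\mathbb Ez_{t+1}=\mathcal L_t\mathbb Ez_t+O(N^{-1})$. So (14) gives the first claim. It follows that $\mathbb Eh_t(z_t)=h_t(0)+O(N^{-1})$ for every regular family $h_t$.

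Next, $\mathbb Ez_{t+1}^{\otimes3}$ is the sum of the following terms:

- $\mathbb Ef_t(z_t)^{\otimes3}=\mathcal L_t^{\otimes3}\mathbb Ez_t^{\otimes3}+O(N^{-2})$;
- three permutations of $n^{-1}\mathbb E[f_t(z_t)\otimes\Sigma_t(z_t)]$, each $O(N^{-2})$ because $f_t\otimes\Sigma_t$ vanishes at $0$;
- $\mathbb E\zeta_t^{\otimes3}=O(N^{-2})$.

Thus (14) gives the bound on third moments. Using that bound for the cubic part of $f_t^{\otimes2}$, we find
$$\mathbb Ez_{t+1}^{\otimes2}=\mathcal L_t^{\otimes2}\mathbb Ez_t^{\otimes2}+n^{-1}\Sigma_t(0)+O(N^{-2}).$$
In blocks linking different ensembles, both $\Sigma_t(0)$ and the initial value vanish. Hence (14) gives (16).

For the block $\Delta^i\otimes\Delta^i$, evaluate (15) at $z=0$, where $A_t^i=P_{t+1}$ and $W=F_tP_tF_t^\top$. This shows that the quadratic form $T\mapsto\frac2n\operatorname{tr}[(TP_t)^2]$ solves the recursion without its error term. It also has the correct initial value. By (14) and polarization,
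$$\mathbb E[(\Delta_t^i)_{ab}(\Delta_t^i)_{a'b'}]=\frac{(P_t)_{aa'}(P_t)_{bb'}+(P_t)_{ab'}(P_t)_{ba'}}n+O(N^{-2}).$$
Contracting with $\Pi_t$ and conjugating by $F_t$ gives (17). ∎

### C.3 Part III: Proving the three claims

**Proof of (a).** The quadratic part of $F_t^iD_t^iF_t^{i\top}$ is $-F_t\Delta_t^{-i}\Pi_tD_t^iF_t^\top$ plus its transpose. Since $\Delta_t^{-i}$ involves only the other ensembles, its expectation is $O(N^{-2})$ by (16). The cubic part has expectation $O(N^{-2})$ by Lemma 9, and so does the remainder. Thus (12) gives
$$\mathbb ED_{t+1}^i=F_t(\mathbb ED_t^i)F_t^\top+O(N^{-2}),\qquad\mathbb ED_0^i=0.$$
Now apply (14) and Lemma 8. ∎

**Proof of (b).** Apply the same argument to (13). There is one additional quadratic term, $F_t\Delta_t^{-i}\Pi_t\Delta_t^{-i}F_t^\top$. By (16) and (17),
$$\mathbb E\Delta_{t+1}^i=F_t(\mathbb E\Delta_t^i)F_t^\top+\frac{\Omega_t}{(k-1)N}+O(N^{-2}).$$
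The first estimate follows from (14).

For the second, average (10) over $i$ and put $\bar\varepsilon_t=\bar m_t-m_t$. Up to a remainder of $L^2$ norm $O(N^{-1})$,
$$\bar\varepsilon_{t+1}=F_t\bar\varepsilon_t+F_t\bar\Delta_tH_t^\top S_t^{-1}\iota_t+\frac1k\sum_i(L_t\hat v_t^i+\hat w_t^i).$$
The three terms have $L^2$ norm $O(N^{-1/2})$. They are uncorrelated, because $\iota_t$ and the new perturbations are centered and independent of each other and of $(\bar\varepsilon_t,\bar\Delta_t)$. Therefore
$$\mathbb E[\bar\varepsilon_{t+1}\bar\varepsilon_{t+1}^\top]=F_t\,\mathbb E[\bar\varepsilon_t\bar\varepsilon_t^\top]\,F_t^\top+\frac{\Omega_t+L_tR_tL_t^\top+Q_t}{kN}+O(N^{-3/2}).$$
The initial value is $P_0/(kN)$. By (14), $\mathbb E[\bar\varepsilon_t\bar\varepsilon_t^\top]=(P_t+\Xi_t)/(kN)+O(N^{-3/2})$.

Finally, $m_t-x_t\sim\mathcal N(0,P_t)$ is independent of the past observations and the simulated variables. It is therefore independent of $\bar\varepsilon_t$, and the two second moments add. ∎

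**Proof of (c).** In this model $P_t=1$ for all $t$. A gain computed from a variance $x$ gives $(M-LH)^2=\varphi(x):=(1+x)^{-2}$.

Put $a=C_0^1-1$ and $b=C_0^2-1$. These are independent copies of $\chi_n^2/n-1$, so
$$\mathbb Ea^2=2/n,\qquad\mathbb Ea^3=8/n^2,\qquad\mathbb Ea^4=12/n^2+O(n^{-3}).$$
Given $\mathcal F_0$, the variable $\zeta_0^1$ is centered and independent of $C_1^2$. Hence (12) gives
$$\mathbb ED_2^1=\mathbb E\big[a\,\varphi(1+b)\,\varphi(C_1^2)\big].$$
By (13) and (15), $C_1^2$ has conditional mean $A$ and conditional variance $2(A^2-W^2)/n$, where
$$A=1+\frac{b+a^2/2}{(2+a)^2},\qquad W=\frac{1+b}{(2+a)^2}.$$
Its third and fourth conditional central moments are $O(n^{-2})(1+A)^4$. All derivatives of $\varphi$ are bounded on $[0,\infty)$. Taylor's formula therefore yields
$$\mathbb ED_2^1=\mathbb E[a\,h_1(a,b)]+n^{-1}\mathbb E[a\,h_2(a,b)]+O(n^{-5/2}),$$
where
$$h_1=\varphi(1+b)\varphi(A),\qquad h_2=\varphi(1+b)\varphi''(A)(A^2-W^2).$$
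These functions have polynomially bounded derivatives on $a,b\ge-1$. Their expansions follow from
$$\varphi(1+x)=\tfrac14-\tfrac14x+\tfrac3{16}x^2+\cdots,\qquad A-1=\tfrac14\big(b+\tfrac12a^2-ab+\tfrac34a^2b-\tfrac12a^3\big)+\cdots.$$

The coefficients of $a$, $a^2$, $a^3$ and $ab^2$ in $h_1$ are $0$, $-\frac1{128}$, $\frac1{128}$ and $-\frac{11}{512}$. Every other monomial of degree at most three has mean zero after multiplication by $a$. The coefficient of $a$ in $h_2$ is $\frac14\cdot\frac38\cdot\frac18=\frac3{256}$. Hence
$$\mathbb ED_2^1=\frac1{n^2}\Big(-\frac8{128}+\frac{12}{128}-\frac{44}{512}+\frac6{256}\Big)+O(n^{-5/2})=-\frac1{32n^2}+O(n^{-5/2}).$$
Lemma 8 and the symmetry of the two ensembles give (c). ∎

For the ordinary EnKF in this model, the identity in Lemma 8 holds with the same proof. It gives $\mathcal I_1=-\mathbb E[a\,\varphi(1+a)]=1/(2N)+O(N^{-3/2})$, as stated in Section 3.2.
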